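# On the Accuracy of Binning Rules That Use Few Grid Points per Observation

Claude

*Autonomous unpublished manuscript*

We study how closely a binned kernel density estimator in $d$ dimensions can approximate the unbinned one when each observation is shared among at most $m$ of $M$ preassigned grid points. The kernel is smooth, the density has bounded support, and $M\to\infty$ with $d$, $m$, the bandwidth and the sample size fixed. A rule generated by a fixed binning kernel needs $\binom{s+d-1}{d}$ points per observation to make the error $O(M^{-s/d})$. We show that this dependence on dimension can be removed. If negative weights are allowed, then on a suitable unequally spaced grid $\{1+o(1)\}s\log s$ points suffice in every dimension, as $s\to\infty$. This number, including its constant, is optimal when $d\ge s$. On an equally spaced grid $4(s-1)^2+1$ points suffice in every dimension, and $(s-1)^2$ are necessary in high dimensions. With nonnegative weights on an equally spaced grid, the best exponent $s$ converges to $2-2^{1-m}$ as $d\to\infty$.

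*Key words and phrases:* Binning rules, curse of dimensionality, Diophantine approximation, entropy inequalities, minimum grid size.

## 1. Introduction

Binning replaces a sample by counts on a grid, from which a kernel estimator can be computed quickly; see Silverman (1982) and Wand (1994). It has two costs. One is the number $M$ of counts that are stored. The other is the number $m$ of counts that each observation alters. In this article we ask how accurate the binned estimator can be made for given values of both.

Hall and Wand (1996), extending Jones and Lotwick (1983), measured the distance between the binned and unbinned estimators as the grid spacing $\delta$ tends to zero. Simple binning has $m=1$ and an error of size $\delta$. Linear binning has an error of size $\delta^2$, but in $d$ dimensions it has $m=2^d$. See also Holmström (2000). More generally, a product rule attains $\delta^s$ with $s^d$ points, and the same growth with $d$ occurs in nonuniform fast Fourier transforms (Barnett, Magland and af Klinteberg, 2019).

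Interpolation on a simplex reduces the number of points to $d+1$ when $s=2$ (Weiser and Zarantonello, 1988), and to $\binom{s+d-1}{d}$ in general (Nicolaides, 1972). We know of no earlier rule that uses fewer. This number is the dimension of the space of polynomials of degree below $s$, and Section 2 shows that it cannot be reduced by any rule generated by a fixed binning kernel. However, Hall and Wand's general definition of a binning rule does not require a binning kernel. The extra freedom turns out to change the answer completely.

In Section 3 we allow the $M\le\delta^{-d}$ grid points to be placed anywhere, and the weights to have either sign. For a smooth kernel we construct an $m$-point rule whose error is $O(\delta^{m/H_m})$ in every dimension, where $H_m=1+\frac12+\cdots+\frac1m$. We also prove that the logarithmic factor $H_m$ is necessary in high dimensions: the best exponent is asymptotic to $m/\log m$ as $m\to\infty$ with $d\ge m$.

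Section 4 treats equally spaced grids. There the best exponent is of size $\sqrt m$ whenever $d\ge8\sqrt m$. Five points give the $\delta^2$ rate of linear binning in every dimension, whereas $d+1$ are necessary if the weights must be nonnegative. We also find that equally spaced grids are not optimal in any dimension $d\ge2$, once $m$ is large. The methods draw on ideas from computer algebra and coding theory, whose sources are described in Section 4.4.

Section 5 gives the consequences for minimum grid size and notes the gaps that remain. All results are asymptotic as $\delta\to0$. The rules are derived in the text, and the proofs of the impossibility results in Theorems 1–3 are given in the appendices.

## 2. Binned Kernel Density Estimators

### 2.1. *Rules with m Points*

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the cube $I=[0,1)^d$. Nothing else is assumed about $f$. Let $K$ be an integrable function on $\mathbf R^d$ with $\int K=1$, and assume that $K$ and its derivatives of all orders are square integrable. The normal kernel is an example. Put $K_h(u)=h^{-d}K(u/h)$ and $\Phi(x)=K_h(\cdot-x)$. Then $\Phi$ is a map from $\mathbf R^d$ to $L^2(\mathbf R^d)$ with bounded derivatives of every order. The unbinned estimator is
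$$\hat f=n^{-1}\sum_{i=1}^n\Phi(X_i).$$

A *grid* is a countable set $G\subset\mathbf R^d$, chosen before the data are seen. An *$m$-point rule* is a collection of measurable real functions $w_g$, $g\in G$, such that for each $x\in I$ at most $m$ of the weights $w_g(x)$ are nonzero. The binned estimator is
$$\tilde f=n^{-1}\sum_{g\in G}N_g\Phi(g),\qquad N_g=\sum_{i=1}^nw_g(X_i).$$
Both the grid and the weights may depend on a parameter $\delta\in(0,1)$. We consider *general grids*, restricted only by $|G|\le\delta^{-d}$, and the *equally spaced grid* $G=\delta\mathbf Z^d$.

Throughout, $\|\cdot\|$ is the $L^2$ norm, and $|\cdot|$ denotes Euclidean norm, cardinality or Lebesgue measure, according to context. The positive constants $c$ and $C$ do not depend on $\delta$, $x$, the grid or the weights. They may depend on $d$, $m$, $K$, $h$ and other fixed parameters.

### 2.2. *Order of Accuracy*

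As in Section 4 of Hall and Wand (1996), we let $\delta\to0$ with $n$ and $h$ fixed. A family of rules *has order $s$* if
$$E\int(\tilde f-\hat f)^2=O(\delta^{2s}).$$
We write the supremum of the orders attainable by $m$-point rules as

- $\kappa(m,d)$ for general grids;
- $\kappa_0(m,d)$ for the equally spaced grid;
- $\kappa_+(m,d)$ for the equally spaced grid with nonnegative weights.

Our bounds on these quantities do not involve $f$, $K$, $h$ or $n$.

The error made in binning a single observation is
$$e(x)=\Big\|\Phi(x)-\sum_gw_g(x)\Phi(g)\Big\|.$$
Since $\tilde f-\hat f$ is an average of independent and identically distributed elements of $L^2$,
$$\|\tilde f-\hat f\|\le\sup_{x\in I}e(x),\qquad E\int(\tilde f-\hat f)^2\ge n^{-1}E\{e(X_1)^2\}.\tag{2.1}$$
Each rule that we construct is analysed through the first inequality, so its error bound holds for every data set in $I$.

Call a subset of $I$, depending on $\delta$, *negligible* if its Lebesgue measure tends to zero. Its probability under $f$ then also tends to zero. By the second inequality, if $e(x)\ge c\delta^s$ outside a negligible set, then the order is at most $s$.

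Lower bounds for $e(x)$ come from test functions. The Fourier transform of $K_h$ has modulus at least $\frac12$ on some ball $B$ centred at the origin. Therefore each Schwartz function $\psi$ with spectrum in $B$ can be written as
$$\psi(y)=\langle\Phi(y),\zeta\rangle,\qquad\|\zeta\|\le2\|\psi\|.\tag{2.2}$$
Fix such a function $\chi$ with $\chi\ge0$ and $\chi(0)=1$. One is obtained by squaring a suitable real function with spectrum in $\frac12B$. Multiplication by a polynomial does not enlarge the spectrum. Hence, for every polynomial $P$,
$$\Big|P(x)-\sum_gw_g(x)\chi(g-x)P(g)\Big|\le2\,\|P\,\chi(\cdot-x)\|\,e(x).\tag{2.3}$$
This holds however large the weights are, and however far the grid points are from $x$.

### 2.3. *Special Case of a Binning Kernel*

Suppose that the weight given to $\delta z$, for $z\in\mathbf Z^d$, is $W(\delta^{-1}x-z)$, where $W$ does not depend on $\delta$. Write $\delta^{-1}x=z_0+y$ with $z_0\in\mathbf Z^d$ and $y\in I$. The set of offsets $z-z_0$ that receive weight depends only on $y$. There are countably many possibilities, so some set $Z$ is used for a set of $y$ of positive measure.

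If $m<\binom{s+d-1}{d}$, then a nonzero polynomial $P$ of degree at most $s-1$ vanishes on $Z$. Applying (2.3) to $P(\delta^{-1}\cdot-z_0)$ gives $e(x)\ge c|P(y)|\delta^{s-1}$. The fractional part of $\delta^{-1}X_1$ is asymptotically uniform, so the order is at most $s-1$. Thus an integer order $s$ requires
$$m\ge\binom{s+d-1}{d}.\tag{2.4}$$
This is a form of the classical polynomial reproduction condition of Strang and Fix (1973). Interpolation on a simplex attains equality.

## 3. Accuracy on a General Grid

### 3.1. *The Optimal Order*

Define
$$\eta_l=\sum_{j=1}^{\min(l,d)}\frac{d-j+1}{dj}.$$

**Theorem 1.** *Under the conditions of Section 2.1, for all $m\ge1$ and $d\ge1$,*
$$\kappa(m,d)\ge m/H_m\tag{3.1}$$
*and*
$$\kappa(m,d)\le\sum_{l=1}^m\eta_l^{-1}\le m.\tag{3.2}$$
*In particular, $\kappa(m,d)\sim m/\log m$ as $m\to\infty$, uniformly in $d\ge m$.*

We prove (3.1) in the next subsection and (3.2) in Appendix B.

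To obtain the last assertion, note that $\eta_l\ge1$ and $0\le H_{\min(l,d)}-\eta_l\le1$. Put $k=\min(m,d)$ and let $k\to\infty$. The terms in (3.2) with $l\le m/(\log k)^2$ contribute $o(m/\log k)$, and all the others have $\eta_l\sim\log k$. Hence
$$\sum_{l=1}^m\eta_l^{-1}\sim\frac{m}{\log\min(m,d)}.$$
It also follows that the least number of points giving order $s$ is asymptotic to $s\log s$ as $s\to\infty$, uniformly in $d\ge s$. When $d=s$ the right-hand side of (2.4) is exponentially large in $s$.

### 3.2. *Construction of the Rule*

We pass a polynomial curve very close to $x$ in such a way that it meets the grid at the parameter values $0,1,\dots,m-1$. The problem then becomes one of univariate interpolation along the curve.

Let $Q\ge2$ be an integer and expand $x\in I$ in base $Q$:
$$x=\sum_{p\ge1}a_pQ^{-p},\qquad a_p\in\{0,\dots,Q-1\}^d.$$
Let $L$ be the least common multiple of $1,\dots,m$, and put $\rho=Q^{-L}$. For each $j=1,\dots,m$, divide the positions $(j-1)L<p\le jL$ into $L/j$ consecutive blocks of length $j$. There are $LH_m$ blocks altogether. Write $b(p)$ for the first position in the block containing $p$, and define
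$$\gamma(t)=\sum_{p=1}^{mL}a_pQ^{-b(p)}t^{\,p-b(p)}.$$
For $i=0,\dots,m-1$, the rule gives the point $\gamma(i)$ the Lagrange weight
$$\lambda_i=\prod_{0\le j<m,\ j\ne i}\frac{Q^{-1}-j}{i-j}.\tag{3.3}$$
Weights are added if points coincide. The $\lambda_i$ sum to one and do not depend on $x$. Also $|\lambda_i|\le C/Q$ for $i\ge1$. The curve has the following three properties.

*(i) It passes close to $x$.* We have $\gamma(1/Q)=\sum_{p\le mL}a_pQ^{-p}$, so $|x-\gamma(1/Q)|\le\sqrt d\,\rho^m$.

*(ii) Its coefficients decrease geometrically.* A block contributes to the coefficient of $t^i$ only if its length exceeds $i$, and it then begins after position $iL$. Each coordinate of that coefficient therefore lies between $0$ and
$$\sum_{b>iL}(Q-1)Q^{-b}=\rho^i.$$
Thus $\gamma(t)=\gamma_1(\rho t)$, where $\gamma_1$ has degree below $m$ and coefficients in $[0,1]^d$.

*(iii) It takes few values at the nodes.* At $t\in\{0,\dots,m-1\}$, the block beginning at $b$ contributes $Q^{-b}$ times an integer vector in $[0,m^mQ)^d$. Hence the points $\gamma(i)$, for all $x\in I$ and all $i$, lie in a single set $G$ with
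$$|G|\le(m^mQ)^{dLH_m}.$$

By (ii), the $m$th derivative of $t\mapsto\Phi(\gamma(t))$ has norm at most $C\rho^m$ on $[0,m]$. Apply the remainder formula for Lagrange interpolation to the inner product of this function with an arbitrary unit vector. This gives
$$\Big\|\Phi(\gamma(1/Q))-\sum_{i=0}^{m-1}\lambda_i\Phi(\gamma(i))\Big\|\le C\rho^m.$$
By (i), it follows that $e(x)\le C\rho^m$ for all $x\in I$.

Finally, for small $\delta$ take $Q=\lfloor m^{-m}\delta^{-1/(LH_m)}\rfloor$. Then $|G|\le\delta^{-d}$ by (iii), and $\rho^m=O(\delta^{m/H_m})$. This proves (3.1).

The rule involves neither $K$ nor $h$, so one set of counts serves for all smooth kernels and bandwidths. Only the smoothness of $\Phi$ was used. The same argument therefore shows that any function of $d$ variables with $m$ bounded continuous derivatives can be evaluated on $I$, with error $O(\delta^{m/H_m})$, from $m$ entries in a table of at most $\delta^{-d}$ of its values.

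### 3.3. *General Linear Summaries*

One might hope to gain much more by attaching to each count an arbitrary function $F_g\in L^2$ in place of $\Phi(g)$. This would include modified kernels and local series expansions. However, for $d>m$, every such scheme with at most $\delta^{-d}$ counts has order at most
$$dm/(d-m).\tag{3.4}$$
Thus, when $d\ge2m$, the exponent in (3.1) cannot be improved by a factor greater than $2H_m$.

To see this, put $\Psi(y)=y\,\chi(y/R)$. For a sufficiently large constant $R$, this map is close to the identity in $C^1(I)$, and so is bi-Lipschitz on $I$. By (2.2), $\Psi$ is the composition of $\Phi$ with a bounded linear map from $L^2$ to $\mathbf R^d$.

Define $e(x)$ with $F_g$ in place of $\Phi(g)$. If $e(x)\le\delta^s$, then $\Psi(x)$ is within $C\delta^s$ of one of at most $\delta^{-dm}$ subspaces, each of dimension at most $m$. The set of such $x$ has measure $O(\delta^{s(d-m)-dm})$. It is negligible when $s$ exceeds (3.4).

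## 4. Accuracy on an Equally Spaced Grid

### 4.1. *Weights of Either Sign*

The grid in Section 3.2 is clustered on many scales. Equal spacing has the advantage that $\tilde f$ can be computed by discrete convolution. The next result shows how much accuracy is given up in return.

**Theorem 2.** *Assume the conditions of Section 2.1. For all $m\ge1$ and $d\ge1$,*
$$\kappa_0(m,d)\ge1+\tfrac12\lfloor\sqrt{m-1}\rfloor.\tag{4.1}$$
*If $d\ge4\sqrt m$, then*
$$\kappa_0(m,d)\le1+\frac{(d+1)\sqrt m}{d+1-4\sqrt m}.\tag{4.2}$$
*For every $d$ there is a constant $C_d$, depending only on $d$, such that for all $m$,*
$$\kappa_0(m,d)\le C_d\,m^{(d+1)/(2d)}.\tag{4.3}$$

Thus $4(s-1)^2+1$ points give the integer order $s$ in every dimension, while fewer than $(s-1)^2$ points fail to do so when $d$ is large.

Comparing (4.3) with (3.1), we see that $\kappa_0(m,d)/\kappa(m,d)\to0$ as $m\to\infty$, for each $d\ge2$. There is no such effect when $d=1$, since polynomial interpolation on equally spaced points attains the bound $m$ in (3.2).

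Results (4.2) and (4.3) are proved in Appendix C. For $m=1$, (4.1) is attained by simple binning. For the other cases, consider $m=kr+1$, where $k$ and $r$ are positive integers. Write
$$\delta^{-1}x=z+\sum_{p\ge1}a_pQ^{-p},\qquad z\in\mathbf Z^d,\quad a_p\in\{0,\dots,Q-1\}^d,$$
and put
$$\gamma(t)=\delta(z+a_1t+\cdots+a_kt^k).$$
The points $\gamma(0),\dots,\gamma(m-1)$ belong to $\delta\mathbf Z^d$. Give them the weights (3.3).

Let $P$ be the Taylor polynomial of $\Phi$ of degree $r$ about $\delta z$. Then $P(\gamma(t))$ has degree at most $kr=m-1$, so it is interpolated exactly. The remainder $\Phi-P$ vanishes at $\gamma(0)$ and has norm $O(\delta^{r+1})$ at $\gamma(1/Q)$. At the other nodes it has norm $O\{(Q\delta)^{r+1}\}$, and there the weights are $O(1/Q)$. Since $|x-\gamma(1/Q)|\le\sqrt d\,\delta Q^{-k}$, we obtain
$$e(x)\le C(\delta Q^{-k}+Q^r\delta^{r+1}).$$
The choice $Q=\lceil\delta^{-r/(k+r)}\rceil$ gives
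$$\sup_{x\in I}e(x)=O\big(\delta^{1+kr/(k+r)}\big).\tag{4.4}$$
Taking $k=r$, and noting that $\kappa_0$ is nondecreasing in $m$, proves (4.1). All the grid points used are within $O(Q\delta)=o(1)$ of $I$, so only $O(\delta^{-d})$ counts are stored.

For example, let $k=r=2$, so that $Q=\lceil\delta^{-1/2}\rceil$. Then the five points
$$\delta(z+ia_1+i^2a_2),\qquad i=0,\dots,4,$$
give an error $O(\delta^2)$ in any dimension. The bound (2.4) does not apply, because the points used move a growing number of cells away from $x$ as $\delta\to0$.

### 4.2. *Nonnegative Weights*

Nonnegative weights that sum to one ensure that $\tilde f$ is a density whenever $K$ is.

**Theorem 3.** *Assume the conditions of Section 2.1. If $m>d$, then $\kappa_+(m,d)=2$. If $m\le d$, then*
$$2-2^{1-m}\le\kappa_+(m,d)\le2-\Big(2+\frac{m}{d+1-m}\Big)^{1-m}.\tag{4.5}$$
*In particular, $\kappa_+(m,d)\to2-2^{1-m}$ as $d\to\infty$.*

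Order two therefore requires exactly $d+1$ points. On the other hand, two, three and four points give the orders $\frac32$, $\frac74$ and $\frac{15}8$ in every dimension.

For $m>d$, order two is attained by linear interpolation on a simplex containing $x$. To obtain the lower bound in (4.5), take $Q=\lceil\delta^{-2^{1-m}}\rceil$. Group the base $Q$ digits of the fractional part of $\delta^{-1}x$ into blocks of lengths $1,2,4,\dots$. This gives
$$\delta^{-1}x=z+\sum_{i=1}^{m-1}Q^{1-2^i}b_i+O\big(Q^{1-2^{m-1}}\big),$$
where $b_i$ is an integer vector in $[0,Q^{2^{i-1}})^d$.

Give the weight $p_i=Q^{1-2^i}$ to $\delta(z+b_i)$, and the remaining weight $1-\sum p_i>0$ to $\delta z$. The mean of this distribution differs from $x$ by $O(\delta Q^{1-2^{m-1}})=O(Q\delta^2)$. Moreover $p_i|b_i|^2\le dQ$. First-order Taylor expansion about $\delta z$ now shows that
$$\sup_{x\in I}e(x)\le CQ\delta^2=O\big(\delta^{2-2^{1-m}}\big).\tag{4.6}$$
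The upper bounds in Theorem 3 are proved in Appendix D.

### 4.3. *Special Case of the Normal Kernel*

For the normal kernel, the constants in (4.4) and (4.6) can also be freed of the dimension. The $j$th derivative of $\Phi$ in any unit direction has norm $c_jh^{-j}\|K_h\|$, where $c_j$ depends only on $j$. In the two arguments above, $d$ enters otherwise only through the cell diameter $\sqrt d\,\delta$.

Suppose that $\delta_1=\sqrt d\,\delta/h<1$, and use $\delta_1$ in place of $\delta$ when choosing $Q$. Then, for all $d$, $h$ and $n$, and all data,
$$\|\tilde f-\hat f\|\le C_m\|K_h\|\,\delta_1^{\,s}.$$
Here $s$ is the exponent in (4.4) or (4.6), and $C_m$ depends only on $m$.

### 4.4. *Comparison with Earlier Work*

Treating digits as the coefficients of a polynomial, evaluating at small integers and interpolating is the basis of Toom's (1963) multiplication algorithm. The closest precedent that we know for the rule in Section 4.1 is due to Bhargava, Ghosh, Kumar and Mohapatra (2022). They evaluate a multivariate polynomial over a finite field by passing a curve of the same form through a grid over a subfield. See also Kedlaya and Umans (2011) on evaluating polynomials from precomputed tables. Those results concern exact evaluation in finite rings. Over the real numbers the sizes of the coefficients matter, and it is their sizes that determine the exponents here.

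The blocks of increasing length in Section 3.2 are modelled on priority encoding transmission (Albanese, Blömer, Edmonds, Luby and Sudan, 1996). The entropy argument in Appendix B adapts the converse for that problem and for multilevel diversity coding (Yeung and Zhang, 1999), and rests on an inequality of Han (1978). The link to binning is supplied by Lemma 1, which forces an accurate rule to contain a code of this kind. The use of products of hyperplanes in its proof is a classical device in interpolation theory. Lemma 3 is a standard metric estimate for the heights of Schmidt (1967).

Coresets (Phillips and Tai, 2020; Turner, Liu and Rigollet, 2021) also approximate $\hat f$ by a weighted sum of kernels. Their points are selected after the sample has been seen, so they address a different question.

## 5. Minimum Grid Size Calculations

Let $M^*(\alpha)$ be the least number of freely placed grid points for which some $m$-point rule achieves $E\int(\tilde f-\hat f)^2\le\alpha$. With $n$ and $h$ fixed, and $f$ square integrable, this criterion differs only by a constant factor from the relative error used by Hall and Wand (1996).

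The estimates in Appendix B are uniform over grids and weights. Hence, writing $U=\sum_{l\le m}\eta_l^{-1}$, we have
$$\alpha^{-d/(2U)+o(1)}\le M^*(\alpha)\le C\alpha^{-dH_m/(2m)}\qquad\text{as }\alpha\to0.$$
The ratio of the two exponents tends to one as $m\to\infty$ with $d\ge m$. By contrast, when $d\ge m$ a rule generated by a fixed binning kernel has order at most one, and so needs at least $c\alpha^{-d/2}$ grid points.

Table I lists the number of points per observation with which each construction makes do with $O(\alpha^{-d/(2s)})$ grid points.

TABLE I

Points per Observation Used to Attain Order $s$

| $s$ | Simplex, $d=2$ | Simplex, $d=5$ | Simplex, $d=10$ | Section 4.1, any $d$ | Section 3.2, any $d$ |
|---|---|---|---|---|---|
| 2 | 3 | 6 | 11 | 5 | 5 |
| 3 | 6 | 21 | 66 | 17 | 9 |
| 4 | 10 | 56 | 286 | 37 | 13 |
| 6 | 21 | 252 | 3003 | 101 | 23 |
| 10 | 55 | 2002 | 92378 | 325 | 44 |

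The table compares exponents only. The constants grow rapidly with $m$, particularly in Section 3.2, and we do not claim that the high-order rules are preferable on grids of the sizes in common use.

Some gaps also remain. For fixed $d\ge2$ and large $m$, Theorem 1 determines $\kappa(m,d)$ only to within a factor of order $\log m$. In the same setting, Theorem 2 places the growth of $\kappa_0(m,d)$ between $m^{1/2}$ and $m^{1/2+1/(2d)}$. In high dimensions, the leading constants in (4.1) and (4.2) differ by a factor of two.

## APPENDIX A: Two Lemmas on Tight Sets

Fix $D\ge1$. Let $v:\mathbf R^d\to\mathbf R^J$ list the monomials of degrees $1,\dots,D$, so that $J=\binom{D+d}{d}-1$. Except in the proof of (4.3) we take $D=1$, and then $v$ is the identity. For a nonempty finite set $S\subset\mathbf R^d$, let $\Delta(x,S)$ be the distance from $v(x)$ to the affine hull of $v(S)$.

Fix numbers $\theta_1\ge\cdots\ge\theta_m>0$. A set $T$ of $l$ points, where $1\le l\le m$, is called *tight at $x$* if
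$$\Delta(x,S)\le\delta^{\theta_l|S|}\qquad\text{for every nonempty }S\subseteq T.$$
In particular, every point of a tight set is within distance one of $x$.

**Lemma 1.** *For any $m$-point rule and any $x\in I$, either*
$$e(x)\ge c\,\delta^{\theta_1+\cdots+\theta_m},\tag{A.1}$$
*or there is a set $T\subseteq G$, tight at $x$, such that with $l=|T|$,*
$$e(x)\ge c\,\delta^{\theta_{l+1}+\cdots+\theta_m}\,\Delta(x,T).\tag{A.2}$$

*Proof.* Start with the set of grid points to which $x$ gives nonzero weight. If the current set has $l\ge1$ elements and is not tight, remove a nonempty subset $S$ with
$$\Delta(x,S)>\delta^{\theta_l|S|}\ge\delta^{\theta_{l-|S|+1}+\cdots+\theta_l}.$$
Continue until the current set is empty or is a tight set $T$. In the latter case we may assume that $\Delta(x,T)>0$, since otherwise (A.2) is trivial. The removed sets, together with $T$ if it exists, form a partition of the original set.

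For each part $S$ there is an affine function $A_S$ on $\mathbf R^J$ which vanishes on $v(S)$, equals one at $v(x)$, and has gradient of length $1/\Delta(x,S)$. Put $P=\prod_SA_S\circ v$. Then $P(x)=1$, and $P$ vanishes at every grid point that has nonzero weight. Furthermore,
$$|P(y)|\le C(1+|y-x|)^{Dm}\prod_S\max\{1,\Delta(x,S)^{-1}\}.$$
Since $\chi$ decreases rapidly, (2.3) gives
$$e(x)\ge c\prod_S\min\{1,\Delta(x,S)\}.$$
The removed sets use disjoint ranges of the indices of the $\theta_j$. If $T$ exists, all these indices exceed $|T|$, and $\Delta(x,T)\le1$. The lemma follows. ∎

**Lemma 2.** *If $T$ is tight at $x$, $|T|=l$, and $g_0,\dots,g_k$ are distinct points of $T$, then*
$$\Big|\bigwedge_{i=1}^k\{v(g_i)-v(g_0)\}\Big|\le C\delta^{\theta_lk(k+1)/2}.$$

*Proof.* Put $u_g=v(g)-v(x)$. Let $V_j$ be the largest norm of an exterior product of $j$ of the vectors $u_g$, $g\in T$, with $V_0=1$.

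By tightness, any $j$ of these vectors have an affine combination of norm at most $\delta^{\theta_lj}$. Some coefficient in this combination is at least $1/j$. Substituting the combination for the corresponding vector in the exterior product shows that
$$V_j\le j\delta^{\theta_lj}V_{j-1}.$$
Hence $V_k\le k!\,\delta^{\theta_lk(k+1)/2}$. The product in the lemma is a signed sum of $k+1$ exterior products of $k$ of the $u_g$. ∎

## APPENDIX B: Proof of (3.2)

Let $\varepsilon>0$, and take $D=1$ and $\theta_l=\eta_l^{-1}+\varepsilon$. This sequence is nonincreasing. Fix $l\le m$, and let $A$ be the set of $x\in I$ at which some $l$-element subset of $G$ is tight. Put $q=\lfloor\delta^{-\theta_l}\rfloor$. We shall show that
$$|A|\le C|G|\,q^{-d\eta_l}.\tag{B.1}$$
The right-hand side is $O(\delta^{d\eta_l\varepsilon})$, so $A$ is negligible for each $l$. Lemma 1 then gives (A.1) outside a negligible set, and (3.2) follows on letting $\varepsilon\to0$.

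Assume that $|A|>0$, and let $X$ be uniform on $A$. Take the first $l$-element set that is tight at $X$, in some fixed enumeration of the subsets of $G$. List its elements in uniformly random order as $g_1,\dots,g_l$. These variables are exchangeable given $X$.

Partition $I$ into cubes of side $q^{-j}$, and let $Y_j$ be the cube containing $X$. Then $Y_0$ is constant and $Y_j$ determines $Y_{j-1}$. Write $\operatorname{Ent}$ for Shannon entropy, put $k=\min(l,d)$, and for $1\le j\le k$ define
$$u_j=j^{-1}\operatorname{Ent}(g_1,\dots,g_j\mid Y_{j-1}),\qquad u_j'=j^{-1}\operatorname{Ent}(g_1,\dots,g_j\mid Y_j).$$

By exchangeability, $\operatorname{Ent}(g_i\mid g_1,\dots,g_{i-1},Y_j)$ is nonincreasing in $i$. The chain rule therefore gives $u_j'\ge u_{j+1}$ for $j<k$. Since $u_k'\ge0$,
$$\log|G|\ge u_1\ge\sum_{j=1}^k(u_j-u_j').\tag{B.2}$$
By the symmetry of conditional mutual information,
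$$j(u_j-u_j')=\operatorname{Ent}(Y_j\mid Y_{j-1})-\operatorname{Ent}(Y_j\mid Y_{j-1},g_1,\dots,g_j).\tag{B.3}$$

Consider the second term in (B.3). Tightness places $X$ within $\delta^{\theta_lj}\le q^{-j}$ of the affine hull of $g_1,\dots,g_j$, which has dimension at most $j-1$. Rescale $Y_{j-1}$ to have side $q$. The unit cubes that can contain $X$ then lie within $1+\sqrt d$ of a flat of dimension at most $j-1$, and inside a ball of radius $\sqrt d\,q$. By comparing volumes, there are at most $Cq^{j-1}$ of them. Hence
$$\operatorname{Ent}(Y_j\mid Y_{j-1},g_1,\dots,g_j)\le(j-1)\log q+C.$$

For the first term in (B.3), write $\operatorname{Ent}(Y_j\mid Y_{j-1})=d\log q-r_j$, where $r_j\ge0$. Each value of $Y_k$ has probability at most $q^{-dk}/|A|$. Therefore
$$\sum_{j=1}^kr_j=dk\log q-\operatorname{Ent}(Y_k)\le-\log|A|.$$

Substituting these estimates into (B.2) and (B.3) gives
$$\log|G|\ge\sum_{j=1}^k\frac{d-j+1}{j}\log q+\log|A|-C,$$
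which is (B.1). ∎

## APPENDIX C: Proofs of (4.2) and (4.3)

A *lattice flat* $F$ is the affine hull of a nonempty finite subset of $\mathbf Z^d$. If $F$ has dimension $k$, then the integer vectors parallel to it form a lattice of rank $k$. The volume of a fundamental cell of this lattice is the *height* $\operatorname{ht}(F)$. A point has height one. For any linearly independent integer vectors $z_1,\dots,z_k$ parallel to $F$,
$$1\le\operatorname{ht}(F)\le|z_1\wedge\cdots\wedge z_k|.\tag{C.1}$$

**Lemma 3.** *Let $0\le k_0<d$, $\beta>(d+1)/(d-k_0)$ and $\varepsilon>0$. For $x\in I$ outside a negligible set, every lattice flat $F$ of dimension at most $k_0$ satisfies*
$$\operatorname{dist}(\delta^{-1}x,F)\ge\delta^\varepsilon\operatorname{ht}(F)^{-\beta}.$$

*Proof.* Fix a rational linear subspace $V$ of dimension $k\le k_0$ and height $H$. Suppose that $y$ is within $\delta^\varepsilon H^{-\beta}$ of $z+V$ for some $z\in\mathbf Z^d$. Then $y$ is congruent modulo $\mathbf Z^d$ to a point in the product of a fundamental cell of $V\cap\mathbf Z^d$ and an orthogonal ball of radius $\delta^\varepsilon H^{-\beta}$. Such $y$ form a periodic set whose measure per unit cube is at most
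$$C\delta^\varepsilon H^{1-\beta(d-k)}\le C\delta^\varepsilon H^{-\sigma},\qquad\sigma=\beta(d-k_0)-1>d.$$

By Minkowski's second theorem, $V$ is spanned by integer vectors $z_1,\dots,z_k$ with $\prod|z_i|\le CH$. Hence the sum of $H^{-\sigma}$ over all $V$ of dimension $k$ is at most
$$C\Big(\sum_{z\in\mathbf Z^d\setminus\{0\}}|z|^{-\sigma}\Big)^k<\infty.$$
The exceptional $y$ therefore have measure $O(\delta^\varepsilon)$ per unit cube. So the exceptional $x\in I$ have measure $O(\delta^\varepsilon)$. ∎

*Proof of (4.2).* Take $D=1$ and $\theta_l=1/(2\sqrt l)$, so that
$$\theta_{l+1}+\cdots+\theta_m\le\sqrt m-\sqrt l,\qquad0\le l\le m.$$
Let $k_0=\lfloor4\sqrt m\rfloor-1$ and $\beta>(d+1)/(d+1-4\sqrt m)$. Suppose that $x$ lies outside the negligible set of Lemma 3. If (A.1) holds, then $e(x)\ge c\delta^{\sqrt m}$.

Otherwise let $T$ be as in (A.2). Let $F$ be the affine hull of $\delta^{-1}T$, and let $k$ be its dimension. By Lemma 2 and (C.1),
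$$1\le\operatorname{ht}(F)\le C\delta^{-k+\theta_lk(k+1)/2}.$$
There are finitely many pairs $(k,l)$, so for small $\delta$ the exponent on the right cannot be positive. It follows that $k+1\le4\sqrt l$, and so $k\le k_0$.

Also $k-\theta_lk^2/2\le1/(2\theta_l)=\sqrt l$, which gives $\operatorname{ht}(F)\le C\delta^{-\sqrt l}$. Lemma 3 now yields $\Delta(x,T)\ge c\delta^{1+\varepsilon+\beta\sqrt l}$. Since $\beta>1$, (A.2) implies that
$$e(x)\ge c\,\delta^{\sqrt m-\sqrt l+1+\varepsilon+\beta\sqrt l}\ge c\,\delta^{1+\varepsilon+\beta\sqrt m}.$$
Letting $\varepsilon$ and $\beta$ decrease to their limits proves (4.2). ∎

*Proof of (4.3).* Let $D\ge1$ be arbitrary for the moment, and take $\theta_l=2D/J$ for every $l$. Let $T\subset\delta\mathbf Z^d$ be tight at $x$, and let $k$ be the dimension of the affine hull of $v(T)$.

If $k\ge1$, choose $g_0,\dots,g_k\in T$ with affinely independent images. Some coordinate of the exterior product in Lemma 2 is then a nonzero integer multiple of $\delta^p$, for an integer $p\le Dk$. Hence
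$$\delta^{Dk}\le C\delta^{Dk(k+1)/J}.$$
For small $\delta$ this forces $k+1\le J$, an inequality which also holds when $k=0$.

Thus the affine hull of $v(T)$ is a proper flat in $\mathbf R^J$. It is spanned by the images of at most $J$ grid points within distance one of $I$. There are $O(\delta^{-dJ})$ such flats. For each of them choose a hyperplane containing it, and let $P(x)$ be the signed distance from $v(x)$ to that hyperplane. Then $\Delta(x,T)\ge|P(x)|$. Moreover $P$ is a polynomial of degree at most $D$ whose nonconstant coefficients form a unit vector, and so $\sup_I|P|\ge c$.

The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_I|P|\le(4d/|A|)^D\sup_A|P|$$
for every polynomial of degree at most $D$ and every $A\subseteq I$ of positive measure. Hence $|\{x\in I:|P(x)|\le t\}|\le Ct^{1/D}$.

Take $t=\delta^{dDJ+\varepsilon}$ and sum over the flats. Outside a negligible set of $x$, every set $T$ that is tight at $x$ has $\Delta(x,T)\ge\delta^{dDJ+\varepsilon}$. By Lemma 1,
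$$\kappa_0(m,d)\le2Dm/J+dDJ.$$
Now choose the least $D$ for which $J\ge\sqrt m$. Then $D\le C_dm^{1/(2d)}$ and $J\le C_d\sqrt m$, and (4.3) follows. ∎

## APPENDIX D: Proof of the Upper Bounds in Theorem 3

Put $y=\delta^{-1}x$. Let $\delta z_1,\dots,\delta z_m$ be the grid points used by $x$, adding points of zero weight if necessary. Define
$$u_i=z_i-y,\qquad p_i=w_{\delta z_i}(x)\,\chi(\delta u_i)\ge0.$$
Apply (2.3) to the constant $1$, to the coordinates of $\cdot-x$, and to $|\cdot-x|^2$. This gives
$$\Big|1-\sum p_i\Big|+\delta\Big|\sum p_iu_i\Big|+\delta^2\sum p_i|u_i|^2\le Ce(x).\tag{D.1}$$
It follows that $e(x)\ge c\delta^2\operatorname{dist}(y,\mathbf Z^d)^2$. By Lemma 3 with $k_0=0$, we have $\kappa_+(m,d)\le2$ for every $m$.

Now let $m\le d$ and $\beta>(d+1)/(d+1-m)$. Choose $\tau>0$ and $\varepsilon>0$ with
$$\tau+\varepsilon<(1+\beta)^{1-m}.\tag{D.2}$$
Let $x$ lie outside the negligible set of Lemma 3, with $k_0=m-1$. We show that $e(x)\le\delta^{2-\tau}$ is impossible for small $\delta$.

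Suppose that this inequality holds, and put $\Lambda=\delta^{-\tau}$. By (D.1),
$$\sum p_i=1+o(1),\qquad\Big|\sum p_iu_i\Big|\le C\Lambda\delta,\qquad\sum p_i|u_i|^2\le C\Lambda.$$
Order the points so that $|u_1|\le\cdots\le|u_m|$. Put $R_i=\max(1,|u_i|)$ and $R_{m+1}=\infty$, and define
$$\Pi_j=\delta^{-\varepsilon}\Lambda\,(R_2\cdots R_j)^\beta,$$
so that $\Pi_1=\delta^{-\tau-\varepsilon}$. We claim that
$$\min(R_{j+1},\delta^{-1})\le C\Pi_j,\qquad1\le j\le m.\tag{D.3}$$

This is immediate if $R_{j+1}\le\Lambda$. Otherwise
$$\sum_{i>j}p_i\le C/\Lambda=o(1),\qquad\sum_{i>j}p_i|u_i|\le C\Lambda/R_{j+1}.$$
The mean of $z_1,\dots,z_j$, with weights proportional to the $p_i$, is therefore within $C\Lambda(\delta+R_{j+1}^{-1})$ of $y$. By (C.1), the lattice flat spanned by these points has height at most $\prod_{i=2}^j(2R_i)$. Lemma 3 gives
$$\delta^\varepsilon(R_2\cdots R_j)^{-\beta}\le C\Lambda(\delta+R_{j+1}^{-1}),$$
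which implies (D.3).

Let $j\ge1$ be the first index for which $R_{j+1}>\delta^{-1}$. For $1\le i<j$, (D.3) shows that
$$\Pi_{i+1}=\Pi_iR_{i+1}^\beta\le C\Pi_i^{1+\beta}.$$
Applying (D.3) once more, at the index $j$, we obtain
$$\delta^{-1}\le C\Pi_j\le C\delta^{-(\tau+\varepsilon)(1+\beta)^{m-1}}.$$
For small $\delta$ this contradicts (D.2). Hence $\kappa_+(m,d)\le2-(1+\beta)^{1-m}$. Letting $\beta$ decrease to $(d+1)/(d+1-m)$ gives the upper bound in (4.5). ∎
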